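# A sharp sample threshold for data informativity of conically constrained linear systems under log-concave sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many random measurements are needed to certify that a linear system with unknown convex conic constraints is reachable or null-controllable. The measurements are exact, independent, one-step transitions. The state–input pairs have an arbitrary log-concave density, and the underlying pair $(A,B)$ is controllable. As the state dimension $n$ grows, informativity has a sharp transition at $n/\delta_*$ measurements, where $\delta_*$ is an explicit Gaussian smoothing of the spectral reachability test. Fewer measurements fail with high probability. More measurements succeed with high probability, provided that $\delta_*\ge e^{-cn}$ for a small constant $c$, and an example shows that such a proviso is needed. The main step is an asymptotic form of Wendel's theorem that holds for every log-concave density, without symmetry, centering or a restriction on the sample size.

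## I. Introduction

How much data does it take to prove that an unknown constrained system is reachable? In the informativity framework [2], data prove a property when every system that explains them has it. Eising and Camlibel [1] developed this framework for linear systems with convex conic constraints. Building on [3], [4], they obtained spectral tests for informativity for reachability and null-controllability. These tests apply to data already collected, and do not say how large an experiment must be to pass them. For unconstrained systems such questions are answered by rank conditions and persistency of excitation [5], [6]. With conic constraints only nonnegative combinations of measurements are available, and rank no longer suffices.

We answer the question for exact, independent transitions $(x,y)$ with $y=Ax+Bu$, where $(A,B)$ is controllable and $(x,u)$ has a log-concave density. With $g$ an independent standard normal variable, the answer is $n/\delta_*$, where

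$$\delta_*:=\inf_{\lambda\ge0,\ \xi\in\mathbb R^n}\ \mathbb E\big(g+\xi^\top(y-\lambda x)\big)_+^2. \tag{1}$$

For fixed $\lambda$, the test of [1] asks whether a random convex hull contains the origin in its interior. Wendel [7] and Cover [8] showed that this takes about $2n$ points for symmetric densities. Transitions of a system with effective constraints are never symmetric, however. For a general law in which the origin has halfspace depth $d$, Hayakawa, Lyons and Oberhauser [9] located the number between $1/(2d)$ and $\lceil 3n/d\rceil$.

The closest sharp result is due to Candès and Sur [11]. Using [10], they found the separability threshold of logistic data with Gaussian covariates, for sample sizes proportional to $n$. The form of (1) comes from their work, where the minimization involves one or two signal directions. There are extensions to elliptical covariates [12] and to features that behave as Gaussians with the same covariance [13]. Gaussian equivalence is known to fail in general [14].

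We make three contributions.

1. For every log-concave density on $\mathbb R^n$, we determine up to a factor $1+o(1)$ the number of samples needed to surround the origin (Theorem 9). This number need not be proportional to $n$.
2. Under the sampling assumptions above, we prove that $n/\delta_*$ is the threshold for informativity (Theorem 10). The sufficiency half assumes $\delta_*\ge e^{-cn}$. The estimates are uniform in the system, the cone, the density and the number of inputs.
3. We compute the threshold for Gaussian states and one half-normal input, and we show that the lower bound on $\delta_*$ cannot be dropped.

Section II recalls informativity for convex processes, and Section III states the problem. Section IV contains the probabilistic analysis, which Section V applies to informativity. Section VI concludes.

## II. Convex processes and informativity

A *convex process* is a set-valued map $H:\mathbb R^n\rightrightarrows\mathbb R^n$ whose graph is a convex cone. For a convex cone $\mathcal C\subseteq\mathbb R^{n+m}$, the system

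$$x_{k+1}=Ax_k+Bu_k,\qquad (x_k,u_k)\in\mathcal C, \tag{2}$$

has the form $x_{k+1}\in H(x_k)$ for a convex process $H$.

A state is *feasible* if an infinite trajectory starts there. The process is *reachable* if each feasible state is the end of a finite trajectory from $0$. It is *null-controllable* if each feasible state is the start of a finite trajectory to $0$.

Data $\mathcal D=\{(x_t,y_t)\}_{t=1}^T$ are *informative* for a property if every convex process whose graph contains $\mathcal D$ has that property. Adding measurements preserves informativity. Let $X$ and $Y$ be the matrices with columns $x_t$ and $y_t$. We need the following special case of [1, Thms. 10 and 13].

**Theorem 1.** *Suppose that*

- *$X\mathbb R_+^T=Y\mathbb R_+^T=\mathbb R^n$;*
- *the linear process with graph $\operatorname{span}\mathcal D$ reaches every state from $0$;*
- *for each $\lambda\ge0$, $\xi^\top(Y-\lambda X)\le0$ implies $\xi=0$.*

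*Then $\mathcal D$ is informative for reachability and for null-controllability.*

In the other direction no assumptions are needed.

**Lemma 2.** *If $\xi^\top(Y-\lambda X)\le0$ for some $\lambda>0$ and $\xi\ne0$, then $\mathcal D$ is informative for neither property.*

**Proof.** The process with graph $\{(x,y):\xi^\top y\le\lambda\xi^\top x\}$ explains the data, and all its states are feasible. Its trajectories can leave neither $\{\xi^\top x\le0\}$ nor $\{\xi^\top x<0\}$. ∎

## III. Problem formulation

We consider the following experiment on (2).

**Assumption A.** The pair $(A,B)$ is controllable. The vector $(x,u)$ has a log-concave density on $\mathbb R^{n+m}$ that vanishes outside $\mathcal C$. The data are $T$ independent copies of $(x,y)$, where $y=Ax+Bu$.

For instance, one can draw $(x,u)$ from a Gaussian law, or uniformly from a convex body, and keep the draws that satisfy the constraints. The cone need not be polyhedral. Only $\mathcal D$ is available to the analyst.

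**Problem 1.** Under Assumption A, determine how large $T$ must be for $\mathcal D$ to be informative with high probability.

To include $\lambda=\infty$, put
$$z_\alpha:=y\cos\alpha-x\sin\alpha,\qquad \alpha\in[0,\pi/2],$$
and denote its samples by $z_{\alpha,t}$. By the Hautus test, $z_\alpha$ is a surjective linear image of $(x,u)$. It therefore has a log-concave density.

**Lemma 3.** *Under Assumption A, almost surely, $\mathcal D$ is informative for both properties whenever*

$$\max_t\ \xi^\top z_{\alpha,t}>0\quad\text{for all }\alpha\in[0,\pi/2]\text{ and }\xi\ne0. \tag{3}$$

**Proof.** Condition (3) gives the first and third hypotheses of Theorem 1, and it forces $T\ge n+1$.

The samples $(x_t,u_t)_t$ for which $aY-bX$ loses row rank at some $(a,b)\in\mathbb C^2\setminus\{0\}$ form an algebraic set. This set is proper. Indeed, controllability gives an unconstrained trajectory $0,p_1,\dots,p_{n+1}$ with $p_1,\dots,p_n$ linearly independent, and its transitions give full rank for all $(a,b)$. Hence the set has probability zero.

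Outside this set, let $X^\dagger$ be a right inverse of $X$, and let the columns of $N$ span $\ker X$. The linear process in Theorem 1 is the linear system $(YX^\dagger,YN)$, which passes the Hautus test. ∎

## IV. Analysis of log-concave samples

In this section $z$ has a log-concave density on $\mathbb R^n$. Its independent copies $z_1,\dots,z_T$ are the rows of a matrix $Z$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $|\cdot|_1$ for the $\ell^1$ norm, and $\|\cdot\|$ for the $L^2$ norm of a random variable. A linear form $f$ is identified with the variable $f(z)$. Constants $C$ are absolute. Define

$$\varphi(s):=\mathbb E(s+g)_+^2,\qquad \delta(z):=\inf_f\mathbb E\varphi(f),\qquad d(z):=\min_{f\ne0}\mathbb P(f\ge0).$$

By continuity, $\delta_*=\inf_\alpha\delta(z_\alpha)$, whether or not the endpoints of $[0,\pi/2]$ are included.

Both $\varphi$ and $\varphi'=2\mathbb E(\cdot+g)_+$ are positive, increasing, convex and log-concave. Moreover,
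$$\varphi(0)=\tfrac12,\quad s_+^2\le\varphi(s),\quad (\varphi')^2\le4\varphi,\quad 0<\varphi''<2,\quad s\varphi'(s)\ge2s_+^2-1.$$

We use the following known results.

- **(F1)** Products, marginals and convolutions preserve log-concavity. A seminorm of a log-concave vector has exponential tails at the scale of its mean, so its moments are comparable. A log-concave density on $\mathbb R$ with variance $1$ is at most $1$. If $\mathbb Ez=0$, then $d(z)\ge1/e$. See [19].
- **(F2)** If $\operatorname{Cov}z=I$ and $n\ge2$, then $\operatorname{Var}F(z)\le C\log n\ \mathbb E|\nabla F(z)|^2$ [20]. By tensorization, the same inequality holds for functions of $Z$.
- **(F3)** If $\operatorname{Cov}z=I$, the density of $z$ is at most $C^n$ [21].
- **(F4)** If $\operatorname{Cov}z=I$ and $T=O(n)$, then $\|Z-\mathbb EZ\|_{\rm op}\le C(\sqrt T+\sqrt n)$ with probability tending to $1$ [22].
- **(F5)** Under a density proportional to $e^{-L}$ with $\nabla^2L\succ0$, one has $\operatorname{Var}F\le\mathbb E[\nabla F^\top(\nabla^2L)^{-1}\nabla F]$ [23].

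### A. Localization

We first show that the problem is concentrated in a halfspace of probability comparable to $\delta(z)$.

**Lemma 4.** *We have $d(z)/2\le\delta(z)\le4d(z)$. If $\delta:=\delta(z)>0$, the infimum defining it is attained at some $f_0$, and the following hold.*

1. *For every $f$, $\mathbb P(f\ge0,\ |f_0|\le C)\ge\delta/C$.*
2. *For $s\ge0$,*
$$\mathbb E\varphi(f_0+s)\le\delta e^{Cs},\qquad \mathbb P(f_0\ge-s)\le2\delta e^{Cs},\qquad \mathbb P(f_0\ge s)\le C\delta e^{-s/C}.$$
3. *Let $\chi=\varphi$, or let $\chi=(b+\cdot)_+^2$ with $b>0$. Given $K,\eta>0$, there is $M_0=M_0(\chi,K,\eta)$ such that, for all $M\ge M_0$ and all $f$,*
$$\mathbb E[\chi(f);f_0\ge-M]\le K\delta\ \Longrightarrow\ \mathbb E[\chi(f);f_0<-M]\le\eta\delta.$$

**Proof.** The bound $\delta\ge d/2$ follows from $\varphi(0)=1/2$. Let $f$ attain $d$. If $d=0$, then $\mathbb E\varphi(sf)\to0$ as $s\to\infty$. Otherwise, log-concavity of the tail lets us rescale $f$ so that $\mathbb P(f>s)\le de^{-s}$ for all real $s$. Then
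$$\mathbb E\varphi(f)\le\mathbb E\int_0^\infty2s\,d\,e^{g-s}\,\mathrm ds=2\sqrt e\,d\le4d.$$

If $\delta>0$, then $\mathbb E\varphi(f)\ge\mathbb Ef_+^2$ is coercive, so $f_0$ exists. Put $N=\mathbb E\varphi'(f_0)$, and let $\mathbb P_0$ have density $\varphi'(f_0)/N$ with respect to $\mathbb P$. Under $\mathbb P_0$, the vector $z$ is log-concave. It is centered, by optimality of $f_0$. Therefore
$$\varphi'(0)\,\delta/4\le N\le e\,\mathbb E[\varphi'(f_0);f_0\ge0]\le C\delta,\qquad \mathbb E_0|f_0|=2\mathbb E_0(f_0)_+\le4\delta/N\le C.$$

By (F1), $\mathbb P_0(f\ge0,|f_0|\le C)\ge1/(2e)$ for large $C$, and $f_0$ has exponential tails under $\mathbb P_0$. Returning to $\mathbb P$ gives item 1 and the last bound of item 2. The function $s\mapsto\mathbb E\varphi(f_0+s)$ is log-concave, with logarithmic derivative $N/\delta\le C$ at $0$. This gives the first bound of item 2, which implies the second.

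For item 3 we may assume $f_0\ne0$. Let $q$ be the density of $-f_0$ under the measure $\chi(f)\,\mathrm d\mathbb P$. It is log-concave. By item 1, $q(s_0)\ge\chi(0)\delta/(2C^2)$ for some $|s_0|\le C$. Put $R=2eKC^2/\chi(0)$ and take $M\ge C+R$. The hypothesis gives $s_1\in(C,C+R]$ with $q(s_1)\le K\delta/R\le q(s_0)/e$. Hence
$$q(s)\le(K\delta/R)\,e^{-(s-s_1)/(2C+R)}\quad\text{for }s\ge s_1.$$
Integrating over $s>M$ proves the claim. ∎

The next lemma will turn approximate separation into exact separation. It is a version of Kashin's principle that vectors in a random kernel are spread out [24]. Here $T$ may be arbitrarily large relative to $n$.

**Lemma 5.** *For each $\eta>0$ there are $c>0$ and $n_0$ with the following property. If $n\ge n_0$ and $0<T\delta(z)\le n$, then with probability at least $1-\eta$, every $v\in\mathbb R_+^T$ with $Z^\top v=0$ satisfies $|v|_1\ge c\sqrt n\,|v|$.*

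**Proof.** Put $j=1+(-f_0)_+$ and $j_t=j(z_t)$. By Lemma 4, item 2, we have $q:=\mathbb Ee^{-\gamma j}\le4\delta$ for some absolute $\gamma$. The law $\mathbb P'=q^{-1}e^{-\gamma j}\mathbb P$ is log-concave. Choose linear coordinates in which its covariance is $I$. By item 1, it gives each halfspace through $0$ at least an absolute positive mass, so Chebyshev's inequality bounds its mean. Thus $\mathbb E'e^{\theta^\top z}\le2$ for $|\theta|\le a$, with $a>0$ absolute.

The convex function $\Psi(\theta)=\sum_t(\theta^\top z_t-\gamma j_t)_+$ then satisfies
$$\mathbb Ee^{\Psi(\theta)}\le(1+2q)^T\le e^{8n}\quad\text{for }|\theta|\le a.$$
The ball of radius $a/2$ lies in the convex hull of $5^n$ points of norm $a$. Hence $\Psi\le Cn$ on this ball, except with probability $e^{-n}$. In that case, for an absolute $C_1$,

$$|Z^\top b|\le C_1n\quad\text{whenever }b\in[0,1]^T\text{ and }\textstyle\sum_tb_tj_t\le n. \tag{4}$$

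Next fix $k\in\mathbb Z_+^T$ with support $J$, $|k|_1\le n$ and $|k|\ge R\sqrt n$. Under independent sampling from $\mathbb P'$, the vector $Z^\top k/|k|$ is log-concave with covariance $I$. A change of measure and (F3) give
$$\mathbb P\Big(\sum_{t\in J}j_t\le n,\ |Z^\top k|\le C_1n\Big)\le e^{\gamma n}q^{|J|}(C/R)^n.$$
Each $J$ supports at most $2^n$ such vectors, and $\sum_Jq^{|J|}=(1+q)^T\le e^{4n}$. For a large absolute $R$, none of these events occurs, except with probability $e^{-n}$.

Now let $v\ge0$ be a nonzero kernel vector, scaled so that $\sum v_tj_t=n$. Split it into integer and fractional parts, $v=k+b$. By (4), $|Z^\top k|=|Z^\top b|\le C_1n$, so $|k|<R\sqrt n$. Also $|b|\le\sqrt n$. Undoing the scaling gives
$$\sum_tv_tj_t\ge\sqrt n\,|v|/(R+1).$$
On the other hand $\sum v_tf_0(z_t)=0$, so for any $s\ge0$,
$$\sum_tv_tj_t=|v|_1+\sum_tv_tf_0(z_t)_+\le(1+s)|v|_1+|v|\Big(\sum_t(f_0(z_t)-s)_+^2\Big)^{1/2}.$$
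The last sum has expectation at most $Cne^{-s/C}$. For large $s=s(\eta)$, it is at most $n/(2R+2)^2$ with probability at least $1-\eta/2$. The result follows. ∎

### B. Sample sizes proportional to the dimension

We need a central limit theorem for the inner product of two independent vectors. For two log-concave vectors this question was studied in [17]. The version below uses the Stein kernel construction of [18].

**Lemma 6.** *Let $n\to\infty$, with $\operatorname{Cov}z=I$ and $|\mathbb Ez|$ bounded. Let $\zeta\in\mathbb R^n$ be centered and independent of $z$. Suppose that $\operatorname{Var}F(\zeta)\le O(\log n/n)\,\mathbb E|\nabla F(\zeta)|^2$ for all polynomials $F$ of degree at most two. Then*
$$\mathbb E[e^{iz^\top\zeta}\mid z]-e^{-\mathbb E|\zeta|^2/2}\to0\quad\text{in }L^2.$$

**Proof.** Choose $P=O(\log n)$ so that $P$ bounds the constant in (F2) and $P/n$ bounds the constant for $\zeta$. Then $\Sigma:=\operatorname{Cov}\zeta\preceq(P/n)I$. In particular $(\mathbb Ez)^\top\zeta\to0$ in $L^2$, so we may center $z$.

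By (F2) and the Riesz representation theorem, there is a matrix function $\tau(z)$ with $\mathbb E|\tau|^2\le nP$ such that $\mathbb E[zF(z)]=\mathbb E[\tau\nabla F(z)]$ for smooth Lipschitz $F$. Taking $F$ linear gives $\mathbb E\tau=I$.

For $s\in[0,1]$, put $F_s(z)=\mathbb E[e^{isz^\top\zeta}\mid z]$ and $\phi(s)=\mathbb EF_s$. We have $|\nabla F_s|^2\le2P/n$, so $\operatorname{Var}F_s\le2P^2/n$. Furthermore,
$$\phi'(s)=-s\,\mathbb E\big[\zeta^\top\tau\zeta\,e^{isz^\top\zeta}\big].$$
Given $z$, the variable $\zeta^\top\tau\zeta$ has mean $\operatorname{tr}(\tau\Sigma)$ and variance at most $4(P/n)^2|\tau|^2$. Also $\|\operatorname{tr}(\tau\Sigma)\|\le P^{3/2}$. Therefore, uniformly in $s$,
$$\phi'(s)=-s\,\mathbb E[\operatorname{tr}(\tau\Sigma)F_s]+o(1)=-s\operatorname{tr}(\Sigma)\,\phi(s)+o(1).$$
Integrating gives $\phi(1)=e^{-\operatorname{tr}\Sigma/2}+o(1)$. Since $\operatorname{Var}F_1\to0$, the lemma follows. ∎

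We now use the cavity, or leave-one-out, method [15], [16], with Lemma 6 in place of Gaussianity or independence of coordinates. Fix $\beta\in\mathbb R$ and $\rho>0$, and let $\xi_0\in\mathbb R^n$ be deterministic. Put
$$h_t=\beta+z_t^\top\xi,\qquad L(\xi)=\sum_{t=1}^T\varphi(h_t)+\frac{\rho T}2|\xi-\xi_0|^2.$$
Let $\langle\cdot\rangle$ denote the average over $\xi$ with density proportional to $e^{-L}$. Write $\bar\xi=\langle\xi\rangle$, $\mu=\mathbb E\bar\xi$ and $w_t=\langle\varphi'(h_t)\rangle$. The identity $\langle\nabla L\rangle=0$ reads

$$\sum_tw_tz_t=-\rho T(\bar\xi-\xi_0). \tag{5}$$

**Lemma 7.** *Let $n\to\infty$ and $n/T\to\psi\in(0,\infty)$. Suppose that $\operatorname{Cov}z=I$ and that $|\mathbb Ez|$ and $|\xi_0|$ are bounded. Then $\mathbb Ew_t^4$ is bounded. Along a subsequence, with $z$ independent of $Z$, the limits*
$$r^2=\lim\mathbb E|\bar\xi-\mu|^2,\qquad e_{\rm in}=\lim\|(\beta+z_1^\top\bar\xi)_+\|,$$
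$$e_{\rm out}=\lim\|(\beta+z^\top\bar\xi)_+\|=\lim\|(\beta+z^\top\mu+rg)_+\|$$
*exist and satisfy*

$$e_{\rm out}\le e_{\rm in}+r\sqrt\psi. \tag{6}$$

*If $\sigma\ge0$ and $\limsup\|(\beta+z^\top\xi_0+\sigma g)_+\|\le\sigma\sqrt\psi$, then also*

$$2e_{\rm in}^2+\rho r^2\le\sigma\rho r+1+\psi. \tag{7}$$

**Proof.** Write $h=h_T$. For $\nu\in[0,1]$, let $\langle\cdot\rangle_\nu$ be the average obtained when the term $\varphi(h)$ of $L$ is multiplied by $\nu$. Thus $\langle\cdot\rangle_0$ is independent of $z_T$. Implicit constants may depend on the fixed parameters and the assumed bounds.

*Step 1: bounds.* Integration by parts gives $\langle\xi^\top\nabla L\rangle=n$, and likewise for each $\nu$. We have $(h_t-\beta)\varphi'(h_t)\ge\varphi(h_t)-\varphi(\beta)$ and $2\xi^\top(\xi-\xi_0)\ge|\xi|^2-|\xi_0|^2$. Hence, uniformly in $Z$ and $\nu$,

$$\langle|\xi|^2\rangle_\nu+\frac1T\sum_{t<T}\langle\varphi(h_t)\rangle_\nu=O(1). \tag{8}$$

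By (F1), $\mathbb E\langle|h|^k\rangle_0=O(1)$ for each $k$. Reweighting by the decreasing function $e^{-\nu\varphi(h)}$ lowers the mean of every increasing function of $h$. Since $|h\varphi'(h)|\le C(1+h_+^2)$, all moments of $w_T$ and $\langle h\varphi'(h)\rangle$ are bounded. Moreover, (F5) gives
$$\Big|\frac{\mathrm d}{\mathrm d\nu}\langle F\rangle_\nu\Big|=|\operatorname{Cov}_\nu(F,\varphi(h))|\le\frac{|z_T|}{\rho T}\langle|\nabla F|^2\rangle_\nu^{1/2}\langle\varphi'(h)^2\rangle_0^{1/2}.$$
Taking $F$ linear, and then $F=|\xi|^2$, we obtain in every $L^k$

$$|\bar\xi-\langle\xi\rangle_0|+\big|\langle|\xi|^2\rangle-\langle|\xi|^2\rangle_0\big|=O(n^{-1/2}). \tag{9}$$

In particular, all moments of $\langle h\rangle$ are bounded.

*Step 2: concentration.* In this step $Z$ has only the first $T-1$ rows. Fix $k$, and let $\xi^1,\dots,\xi^k$ be conditionally independent draws from $\langle\cdot\rangle_0$.

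The derivative of the potential with respect to $Z$, in a direction $\Delta$ with $|\Delta|=1$, is $G(\xi)=\sum_{t<T}\varphi'(h_t)(\Delta\xi)_t$. With $D=\operatorname{diag}(\varphi''(h_t))$, the Hessian of the potential is $Z^\top DZ+\rho TI$, and
$$\nabla G=Z^\top D\Delta\xi+\Delta^\top(\varphi'(h_t))_{t<T}.$$
By (F5) and (8),
$$\operatorname{Var}(G\mid Z)\le4\langle|\xi|^2\rangle_0+\frac2{\rho T}\sum_{t<T}\langle\varphi'(h_t)^2\rangle_0=O(1).$$

For a polynomial $F(\xi^1,\dots,\xi^k)$, the derivative of $\langle F\rangle_0$ in direction $\Delta$ is $-\operatorname{Cov}(F,\sum_jG(\xi^j)\mid Z)$. Thus $|\nabla_Z\langle F\rangle_0|^2\le O(1)\operatorname{Var}(F\mid Z)$. The law of total variance, (F2) and (F5) now give

$$\operatorname{Var}F\le O(\log n)\,\mathbb E\operatorname{Var}(F\mid Z)\le O(\log n/n)\,\mathbb E|\nabla F|^2. \tag{10}$$

*Step 3: the limit law.* Put $\mu_0=\mathbb E\langle\xi\rangle_0$. Pass to a subsequence along which
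$$\mathbb E|\langle\xi\rangle_0-\mu_0|^2\to r^2,\qquad \mathbb E\langle|\xi-\langle\xi\rangle_0|^2\rangle_0\to\kappa,$$
and $(\beta+z_T^\top\mu_0,\ \beta+z_T^\top\xi_0)$ converges in law to some $(U,V)$. By (9), the same limits hold with $\langle\cdot\rangle$ and $\mu$.

By (10), Lemma 6 applies to $\zeta=\sum_ja_j(\xi^j-\mu_0)$, for which $\mathbb E|\zeta|^2\to\kappa\sum a_j^2+r^2(\sum a_j)^2$. Consequently, jointly with $(U,V)$,
$$(\beta+z_T^\top\xi^j)_{j\le k}\ \Rightarrow\ (S+\sqrt\kappa\,g_j)_{j\le k},\qquad S:=U+rg,$$
where $g,g_1,\dots,g_k$ are independent standard normal variables, independent of $(U,V)$.

Let $F$ be continuous with at most linear growth. The average of $F(h)$ over $k$ draws approximates $\langle F(h)\rangle_0$ within $O(k^{-1/2})$ in $L^2$, uniformly in $n$. Hence
$$\langle F(h)\rangle_0\Rightarrow\mathbb E[F(S+\sqrt\kappa g_1)\mid S],$$
jointly for finitely many $F$. Taking $F(h)=h$ and using (9) shows that both expressions for $e_{\rm out}$ equal $\|S_+\|$.

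Let $[\cdot]_s$ be the average under the normal law $N(s,\kappa)$ reweighted by $e^{-\varphi}$, and put $w(s)=[\varphi'(h)]_s$. Since $\langle F\rangle=\langle Fe^{-\varphi(h)}\rangle_0/\langle e^{-\varphi(h)}\rangle_0$, we get
$$\big(w_T,\langle h\rangle,\langle h\varphi'(h)\rangle\big)\Rightarrow\big(W,Q,[h\varphi'(h)]_S\big),\qquad W:=w(S),\quad Q:=[h]_S.$$
By Step 1, the joint moments converge too. In particular, $e_{\rm in}=\|Q_+\|$.

*Step 4: identities.* Take expectations in $\langle(\xi-\bar\xi)^\top\nabla L\rangle=n$ and use the exchangeability of the samples. This gives

$$\mathbb E\big([h\varphi'(h)]_S-QW\big)+\rho\kappa=\psi. \tag{11}$$

Thus $\kappa>0$. Integration by parts and differentiation in $s$ give
$$Q=S-\kappa W,\qquad [h\varphi'(h)]_S-QW=\kappa w'(S),\qquad 0\le w'\le2.$$
By Gaussian integration by parts and (11),
$$\mathbb E[Wg]=r\,\mathbb Ew'(S)=r(\psi/\kappa-\rho).$$

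Next multiply (5) by $\bar\xi-\mu$ and by $\bar\xi-\xi_0$, and take expectations. We obtain

$$\mathbb E[W(Q-U)]=-\rho r^2,\qquad \mathbb E[W(Q-V)]\le-\rho r^2. \tag{12}$$

Since $Q-U=rg-\kappa W$, the first relation yields
$$\kappa\|W\|=r\sqrt\psi,\qquad \mathbb E[Wg]=\sqrt\psi\,\|W\|-\rho r.$$
Now (6) follows from $S_+\le Q_++\kappa W$.

Under the hypothesis on $\sigma$, and because $W\ge0$,
$$\mathbb E[WV]\le\|W\|\,\|(V+\sigma g)_+\|-\sigma\mathbb E[Wg]\le\sigma\rho r.$$
Finally, (11), the bound $s\varphi'(s)\ge2s_+^2-1$ and Jensen's inequality give $\mathbb E[WQ]\ge2e_{\rm in}^2-1-\psi$. The second relation in (12) now gives (7). ∎

**Lemma 8.** *Given $\delta_0,\varepsilon,b,\eta>0$, there are $c>0$ and $n_0$ such that the following hold whenever $n\ge n_0$, $\operatorname{Cov}z=I$ and $\delta(z)\ge\delta_0$.*

*(a) If $T=\lceil(1+\varepsilon)n/\delta(z)\rceil$, then with probability at least $1-e^{-cn}$ we have $\max_t\theta^\top z_t>c$ for all unit vectors $\theta$.*

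*(b) If $T\ge\delta_0n$ and $\mathbb E\varphi(b+\theta_0^\top z)\le n/T$ for some $\theta_0$, then there is $\theta=\theta(Z)$ with*
$$\mathbb E\sum_t(b+\theta^\top z_t)_+^2\le\eta n,\qquad \mathbb E(b+\theta^\top z)_+^2\le9n/T.$$

**Proof.** Since $d(z)\ge\delta_0/4$, Chebyshev's inequality bounds $|\mathbb Ez|$. The density bound in (F1) gives

$$\mathbb E(\theta^\top z)_+^2\ge\tfrac13(\delta_0/4)^3|\theta|^2\quad\text{for all }\theta. \tag{13}$$

(a) Let $D_c=\min_{|\theta|=1}\#\{t:\theta^\top z_t>c\}$. Changing one sample changes $D_c$ by at most one. By McDiarmid's inequality, it suffices to prove $\mathbb ED_c\ge cT$ for some uniform $c$ and all large $n$. If this were false, there would be counterexamples with $n\to\infty$ and $c\to0$. We may assume that $\delta(z)\to\delta$ along them, so that $\psi=\delta/(1+\varepsilon)<1/2$.

Apply Lemma 7 with $\beta=0$, $\xi_0=0$ and $\sigma=0$. Then (7) gives $e_{\rm in}\le1$. The definition of $\delta(z)$ gives $e_{\rm out}\ge r\sqrt\delta$. By (6),
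$$r\le(\sqrt\delta-\sqrt\psi)^{-1}.$$
Jensen's inequality gives $\limsup\|(z^\top\mu)_+\|\le e_{\rm out}\le1+r$, so (13) bounds $|\mu|$. Thus there is $K_1$, *independent of $\rho$*, such that $|\bar\xi|\le K_1$ with probability at least $3/4$ for large $n$. By (F4), $\|Z\|_{\rm op}\le K_2\sqrt T$ with probability tending to one, for some constant $K_2$.

We claim that for small $a>0$, with probability tending to one, every unit $\theta$ satisfies $|\theta^\top z_t|\ge a$ for at least $T/8$ indices. Otherwise, given the norm bound, some point $\theta'$ of an $a$-net of the sphere has $|\theta'^\top z_t|\le(1+3K_2)a$ for at least $3T/4$ indices. This has probability at most
$$(3/a)^n\,2^T\big(2(1+3K_2)a\big)^{3T/4},$$
which tends to zero for small $a$, since $T\ge2n$.

On these events, $z_t^\top\bar\xi\ge-4K_1K_2$ for all but $T/16$ indices. Since $w_t\ge\varphi'(z_t^\top\bar\xi)$, there is $c_1>0$, independent of $\rho$, with
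$$\sum_tw_t|\theta^\top z_t|\ge c_1T\quad\text{for all unit }\theta.$$
Fix $\rho=c_1/(2K_1)$. Then (5) gives $\sum_tw_t(\theta^\top z_t)_+\ge c_1T/4$.

For some constant $K_3$, we also have $\sum w_t^4\le K_3^4T$ with probability at least $3/4$. With $J=\{t:\theta^\top z_t>c\}$, Hölder's inequality yields
$$c_1T/4\le cK_3T+K_2K_3\,T^{3/4}|J|^{1/4}.$$
So, for a small fixed $c$, we have $D_c\ge3cT$ with probability at least $1/3$. This contradicts the choice of the counterexamples.

(b) Here $\delta_0\le n/T\le1/\delta_0$, and (13) bounds $|\theta_0|$. Suppose that there are counterexamples with $n\to\infty$ and $n/T\to\psi$. Fix $\rho<\min(\eta,1/4)\psi$, and apply Lemma 7 with
$$\sigma=\sqrt{(1+\psi)/\rho},\qquad \beta=\sigma b,\qquad \xi_0=\sigma\theta_0.$$
The hypothesis of (7) holds, and (7) gives $r\le2\sigma$ and $e_{\rm in}\le\sigma\sqrt\rho$. By (6), $e_{\rm out}\le\frac52\sigma\sqrt\psi$. Hence $\theta=\bar\xi/\sigma$ satisfies both bounds for large $n$, a contradiction. ∎

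### C. Arbitrary sample sizes

**Theorem 9.** *For each $\varepsilon\in(0,1/2)$ there are $c>0$ and $n_0$ such that the following hold for $n\ge n_0$ and every $z$ with a log-concave density on $\mathbb R^n$.*

*(a) If $T\delta(z)\ge(1+\varepsilon)n$, then with probability at least $1-e^{-cn}$, every linear form satisfies*
$$\max_tf(z_t)\ge c\,\delta(z)^2\|f\|.$$
*In particular, $0$ is then an interior point of $\operatorname{conv}\{z_1,\dots,z_T\}$.*

*(b) If $T\delta(z)\le(1-\varepsilon)n$, then with probability at least $1-\varepsilon$, some linear form is negative at every $z_t$.*

**Proof.** If $\delta=\delta(z)=0$, then $d(z)=0$ and (b) is immediate. Otherwise take $f_0$ from Lemma 4. For a large $M$, to be chosen depending only on $\varepsilon$, put
$$\mathcal G=\{f_0\ge-M\},\qquad p=\mathbb P(\mathcal G).$$
Let $z'$ be $z$ conditioned on $\mathcal G$. It has a log-concave density. Lemma 4 gives $\delta/4\le p\le2\delta e^{CM}$, and its item 1 gives $\delta(z')\ge\delta_0(M)>0$.

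Let $N$ count the samples in $\mathcal G$. Given their indices, these samples are independent copies of $z'$. Lemma 8 applies to them after a linear change of coordinates.

(a) Lemma 4, item 3, with $\chi=\varphi$ and $K=1$, lets us choose $M$ so that $p\,\delta(z')\ge(1-\varepsilon/8)\delta$. By Chernoff's bound, $N\ge(1-\varepsilon/8)Tp$ except with probability exponentially small in $n$. Then $N\delta(z')\ge(1+\varepsilon/2)n$. Lemma 8(a) gives $\max_tf(z_t)\ge c\operatorname{sd}f(z')$ for all $f$, with the required probability.

By (F1), the density of $f(z')$ is at most $1/(p\operatorname{sd}f(z))$. Hence $\operatorname{sd}f(z')\ge p\operatorname{sd}f(z)/\sqrt{12}$. Chebyshev's inequality and $d(z)\ge\delta/4$ give $\|f\|^2\le(5/\delta)\operatorname{Var}f(z)$. Together these bounds prove (a).

(b) Adding samples, we may take $T=\lfloor(1-\varepsilon)n/\delta\rfloor$, so that $T\delta\ge n/3$. Choose the constants in the following order:

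- $c_0$ is the constant of Lemma 5 for failure probability $\varepsilon/4$;
- $b>0$ satisfies $\mathbb E\varphi(f_0+b)\le(1+\varepsilon/2)\delta$, and depends only on $\varepsilon$ by Lemma 4, item 2;
- $K=216/\varepsilon$ and $\eta=\varepsilon b^2c_0^2/8$;
- $M$ is given by Lemma 4, item 3, for $\chi=(b+\cdot)_+^2$, $K$ and $\eta$.

For large $n$, we have $Tp/2\le N\le(1+\varepsilon/2)Tp$ with probability at least $1-\varepsilon/4$. In that case $N\ge n/24$ and $N\,\mathbb E\varphi(b+f_0(z'))\le n$. Lemma 8(b) supplies a form $f$, depending only on the samples in $\mathcal G$, such that, given their indices,
$$\mathbb E\sum_{z_t\in\mathcal G}\chi(f(z_t))\le\eta n,\qquad \mathbb E[\chi(f(z));z\in\mathcal G]\le9np/N\le54\delta.$$

By Markov's inequality, $f$ satisfies the hypothesis of Lemma 4, item 3, except with probability $\varepsilon/4$. When it does, the samples outside $\mathcal G$, if any, contribute at most $(T-N)\eta\delta/(1-p)$ to the conditional expectation of $\sum_t\chi(f(z_t))$. This bound has mean $T\eta\delta\le\eta n$. Another use of Markov's inequality shows that, with probability at least $1-3\varepsilon/4$ in total,
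$$\sum_{t=1}^T(b+f(z_t))_+^2<b^2c_0^2n.$$

Suppose that this holds together with the conclusion of Lemma 5. A nonzero $v\ge0$ with $Z^\top v=0$ would satisfy
$$bc_0\sqrt n\,|v|\le b|v|_1=\sum_tv_t\big(b+f(z_t)\big)<bc_0\sqrt n\,|v|.$$
So there is no such $v$, and Gordan's theorem gives a form that is negative at all samples. ∎

## V. Informativity of random data

We can now answer Problem 1. What remains is to treat all $\lambda$ at once, without assumptions on the conditioning of $(A,B)$. For this we use an integral-geometric length bound, as in the proof of Spijker's lemma in [25].

**Theorem 10.** *For each $\varepsilon\in(0,1/2)$ there are $c>0$ and $n_0$, depending only on $\varepsilon$, such that the following hold under Assumption A for $n\ge n_0$.*

1. *If $T\delta_*\ge(1+\varepsilon)n$ and $\delta_*\ge e^{-cn}$, then with probability at least $1-e^{-cn}$ the data are informative for reachability and for null-controllability.*
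2. *If $T\delta_*\le(1-\varepsilon)n$, then with probability at least $1-\varepsilon$ the data are informative for neither property.*

**Proof.** For item 2, choose $\alpha\in(0,\pi/2)$ with $T\delta(z_\alpha)\le(1-\varepsilon/2)n$. Apply Theorem 9(b) and Lemma 2.

For item 1, we may discard samples so that $T=\lceil(1+\varepsilon)n/\delta_*\rceil$. Then $T\ge2n$. Let $\mathcal E$ be the space of linear forms in $(x,y)$, viewed as random variables with the $L^2$ inner product. Its dimension is at most $2n$. Write $f_t$ for the value of $f\in\mathcal E$ at sample $t$.

By (F1), the elements of an orthonormal basis of $\mathcal E$ are bounded by $T$ at all samples, except with probability $2nT\cdot Ce^{-T/C}$. In that case

$$|f_t|\le T^2\|f\|\quad\text{for all }f\in\mathcal E\text{ and all }t. \tag{14}$$

Let $\Pi_\alpha$ be the orthogonal projection onto the $n$-dimensional subspace $\mathcal L_\alpha=\{\xi^\top z_\alpha:\xi\in\mathbb R^n\}$. We claim that

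$$\int_0^{\pi/2}\|\Pi_\alpha'\|_{\rm op}\,\mathrm d\alpha\le\pi n. \tag{15}$$

Let $\omega(\alpha)\in\bigwedge^n\mathcal E$ be the exterior product of the coordinates of $z_\alpha$. It never vanishes, and it is homogeneous of degree $n$ in $(\cos\alpha,\sin\alpha)$. Hence almost every hyperplane through $0$ meets this curve at most $n$ times. By Crofton's formula on the sphere, $\omega/|\omega|$ has length at most $\pi n$. If $e_j(\alpha)$ is a smooth orthonormal basis of $\mathcal L_\alpha$, the speed of $\omega/|\omega|$ is
$$\Big(\sum_j\|(I-\Pi_\alpha)e_j'\|^2\Big)^{1/2}\ge\|\Pi'_\alpha\|_{\rm op}.$$
This proves (15).

Let $c_1\le1$ be the constant of Theorem 9, and put $\eta=c_1T^{-4}/4$. By (15), there is a set of at most $\pi n/\eta+2$ angles $\alpha'$ such that each $\Pi_\alpha$ is within $\eta$ of some $\Pi_{\alpha'}$. If $\delta_*\ge e^{-c_1n/10}$ and $n$ is large, this set has at most $e^{c_1n/2}$ elements. Since $\delta(z_{\alpha'})\ge\delta_*\ge1/T$, Theorem 9(a) and a union bound give
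$$\max_tf_t\ge c_1T^{-2}\|f\|\quad\text{for all these }\alpha'\text{ and all }f\in\mathcal L_{\alpha'},$$
except with probability $e^{-c_1n/2}$.

Now take any $\alpha$ and any $f\in\mathcal L_\alpha$ with $\|f\|=1$. For a suitable $\alpha'$ we have $\|f-\Pi_{\alpha'}f\|\le\eta$. By (14),
$$\max_tf_t\ge c_1T^{-2}/2-\eta T^2>0.$$
This is (3), and Lemma 3 completes the proof. ∎

**Remark 11.** The number $\delta_*$ is a quantitative form of the spectral test. By Lemma 4 and compactness, it is positive exactly when no $z_\alpha$ is confined to a halfspace through the origin.

Taking $\xi=0$ in (1) shows that $\delta_*\le1/2$. By convexity in $\xi$, equality holds exactly when $\mathbb Ex=\mathbb Ey=0$. In that case the support of $(x,y)$ generates all unconstrained transitions as a cone. Hence $n/\delta_*>2n$ as soon as the constraints exclude some transition.

**Example 12.** Consider one nonnegative input. Let $(A,B)$ be controllable, and suppose that $A$ has no eigenvalue in $[0,\infty)$. Take $x\sim N(0,I)$, and let $u$ be the absolute value of an independent standard normal variable. Put
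$$\gamma=\sup_{\lambda\ge0}|(\lambda I-A)^{-1}B|,\qquad k=1+\gamma^{-2}.$$
Minimizing in (1) first with $s=|(A-\lambda I)^\top\xi|$ fixed gives
$$\delta_*=\min_{s\ge0}\mathbb E\big(\sqrt{1+s^2}\,g-s\gamma u\big)_+^2.$$
With $\cot\vartheta=s\gamma/\sqrt{1+s^2}$, integration in polar coordinates evaluates the expectation as
$$\frac{\vartheta-\sin\vartheta\cos\vartheta}{\pi(1-k\cos^2\vartheta)}.$$
Its minimum is $\vartheta/\pi$, attained at the root $\vartheta\in(0,\pi/2)$ of $\tan\vartheta=k\vartheta$. Thus
$$\frac n{\delta_*}=\frac{\pi n}{\vartheta},\qquad \tan\vartheta=(1+\gamma^{-2})\,\vartheta.$$
The system enters only through its peak gain on the nonnegative real axis. The ratio $\pi/\vartheta$ tends to $2$ as $\gamma\to0$, is about $2.70$ at $\gamma=1$, and is asymptotic to $\pi\gamma/\sqrt3$ as $\gamma\to\infty$.

The next example shows why item 1 of Theorem 10 needs a lower bound on $\delta_*$.

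**Example 13.** Fix $K\ge1$ and put $h=e^{-22Kn}$. Let $A=0$, $B=I$ and $\mathcal C=\mathbb R^{2n}$. Let the coordinates $(x^1,x^2,y^1,y^2)$ be uniform on the ball of radius $1+h$ centered at $(0,-1,1,0)$. Let the remaining coordinates be independent standard normal variables.

With $e_\alpha=(\cos\alpha,\sin\alpha,0,\dots,0)$, the event $\{e_\alpha^\top z_\alpha\le0\}$ is a cap of height $h$ of this ball. Its probability $p$ is of order $h^{5/2}$ and does not depend on $\alpha$. Rotational symmetry gives $p/2\le d(z_\alpha)\le p$, so $p/4\le\delta_*\le4p$.

The caps have angular radius $O(\sqrt h)$, and their unit normals have inner products $\cos^2(\alpha-\alpha')$. We can therefore choose a number of order $h^{-1/2}=e^{11Kn}$ of disjoint caps with $\alpha\in(0,\pi/2)$.

For $T=\lceil Kn/\delta_*\rceil$, each cap contains no sample with probability at least $e^{-10Kn}$. These events are pairwise negatively correlated. By Chebyshev's inequality, some cap is empty with probability tending to one, and then Lemma 2 applies. Thus even $Kn/\delta_*$ measurements can fail when $\delta_*=e^{-\Theta(Kn)}$.

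## VI. Conclusions

For controllable $(A,B)$ and exact, independent, log-concave measurements, informativity for reachability and null-controllability sets in at $n/\delta_*$ samples, asymptotically in $n$. Necessity holds for every value of $\delta_*$. Sufficiency holds when $\log(1/\delta_*)=o(n)$, and it can fail when this logarithm is of order $n$.

Since (1) depends on the sampling law, it also gives an objective for experiment design. Two natural cases remain outside our analysis: noisy measurements, and measurements taken along a single trajectory, where the samples are dependent.
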